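# The Cost of Seeing Only the Constraint Violation: A Sharp Lower Bound for Filter Based Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filter and frame method of Dennis, Price and Coope judges points by the objective function $f$ and the Euclidean norm $h$ of the constraint violations. It also estimates the individual constraint gradients, and assumes that the active ones are linearly independent. The cost of giving up both of these aids is determined. The problems considered have $n$ variables, bounded and Lipschitz continuous first derivatives, an objective function which is bounded below, and a feasible starting point, and they satisfy a uniform Mangasarian–Fromovitz condition. A point is sought within $\epsilon$ of a feasible point at which no feasible direction has slope below $-\epsilon$. When individual constraint values are reported, $O(n\epsilon^{-2})$ evaluations suffice. When only the exact values of $f$ and $h$ are reported, every deterministic method needs of order $n\epsilon^{-3}$ evaluations in the worst case, provided $\epsilon$ is small and $n$ exceeds a fixed power of $1/\epsilon$. This order is attained. The example which gives the lower bound has a convex feasible region, and its smoothness and regularity constants are absolute.

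**Keywords:** derivative free optimization, filter, constraint violation, evaluation complexity, lower bound, degenerate constraints

## 1. Introduction

A filter (Fletcher and Leyffer, 2002) compares trial points using two numbers: the objective function value and a measure of infeasibility. This paper asks how much is lost when those two numbers are all that a method sees.

Dennis et al. (2004) use only these numbers to accept points, but use more to generate them. Their frames are aligned with estimates of the individual constraint gradients, and are then bent towards a direction along which all nearly active constraints decrease. They show that feasible cluster points of a certain subsequence of frame centres are Karush-Kuhn-Tucker (KKT) points, provided the objective function is strictly differentiable there. Two improvements suggest themselves. Linear independence of the active normals is assumed as a simplification, and might be replaced by the mere existence of a common descent direction. The gradient estimates might also be dispensed with.

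Several direct search methods can be run from the two numbers alone. These include the pattern search filter (Audet and Dennis, 2004) and the progressive barrier methods (Audet and Dennis, 2009; Audet et al., 2026). The latter use dense sets of directions to obtain stationarity in the limit. Asymptotic results of this kind do not reveal whether the discarded information had any value.

Upper bounds suggest that it does. Methods which linearize each component of a composite function need $O(\epsilon^{-2})$ Jacobians (Cartis et al., 2011; Drusvyatskiy and Paquette, 2019). Smoothing followed by an accelerated gradient method needs roughly $\epsilon^{-3}$ gradients (Drusvyatskiy and Paquette, 2019). A gap between two upper bounds leaves room for a better method, however.

For smooth unconstrained problems, Carmon et al. (2020) show that of order $\epsilon^{-2}$ gradients are needed. The corresponding bound for exact function values in high dimension is $n\epsilon^{-2}$. It is proved by Xia and Yuan (2026) for randomized methods, and by Peng et al. (2026) for deterministic ones. Hamaguchi et al. (2026) obtain the order $\epsilon^{-2}$ when projections onto a convex feasible region are available. Sun and Hong (2019) and Liu et al. (2023) slow classes of gradient methods further, by a condition number, using linear equations arranged along a path. Such equations, when written as pairs of inequalities, violate the Mangasarian–Fromovitz condition.

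It is shown here that the first improvement is compatible with $O(n\epsilon^{-2})$ evaluations, but that making both raises the worst case for deterministic methods in high dimension to exactly the order $n\epsilon^{-3}$. The lower bound is the new result. It holds however the frames, step sizes and filter are managed. The upper bounds adapt known methods, and are included to show that the lower bound is sharp and that it is caused by the missing information.

The example uses a chain of gates as in Carmon et al. (2020), and paths as in Sun and Hong (2019). Its hidden directions are chosen in stages, as in Peng et al. (2026). Two further devices are needed. A polyhedral norm due to Kashin (1977) makes the constraints uniformly regular. This gives a method the power to violate every constraint, including those which ought still to be hidden. The resulting leak of information is cancelled exactly by an interpolation argument.

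The problem is

$$\min_{x\in R^n} f(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad i=1,\dots,q. \tag{1}$$

Its feasible region is $\Omega$, the Jacobian of $c$ is $J$, and

$$h(x)=\|[c(x)]_+\|. \tag{2}$$

Unmarked norms are Euclidean or spectral norms.

### 1.1. Problems, methods and accuracy

For $\kappa\ge1$, let $\mathcal P(n,\kappa)$ be the class of problems (1), with any $q$, which satisfy the next two assumptions.

**Assumption 1.1.** The origin is feasible. Throughout $R^n$ we have $f\ge f(0)-1$, $\|\nabla f\|\le1$ and $\|J\|\le\kappa$. The maps $\nabla f$ and $J$ have Lipschitz constants $1$ and $\kappa$ respectively.

**Assumption 1.2.** If $h(x)\le1$, then $\|J(x)^T\lambda\|\ge\|\lambda\|$ for every $\lambda\ge0$ supported on $\{i:c_i(x)\ge0\}$.

Without the restriction $\lambda\ge 0$, this would be a uniform version of the linear independence assumed by Dennis et al. (2004). With it, the assumption is a uniform Mangasarian–Fromovitz condition. In particular, the tangent cone at $z\in\Omega$ is

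$$T(z)=\{v: v^T\nabla c_i(z)\le0\ \text{ whenever } c_i(z)=0\}.$$

**Definition 1.1.** A point $z\in\Omega$ is *$\epsilon$-stationary* if $v^T\nabla f(z)\ge-\epsilon\|v\|$ for all $v\in T(z)$. Any point within $\epsilon$ of such a $z$ is an *$\epsilon$-solution*.

This is a quantitative form of the conclusion in Theorem 5.3(ii) of Dennis et al. (2004). An $\epsilon$-solution need not be feasible.

A *method* is a deterministic rule which picks each evaluation point in $R^n$, and finally its output, as a function of the previous answers. It may know $n$, $q$, $\kappa$ and $\epsilon$. Arithmetic is exact, and only evaluations are counted. An *aggregated* method receives $f(x)$ and $h(x)$ from each evaluation. An *itemized* method receives $f(x)$ and the vector $c(x)$.

## 2. The example

Let $m=\lfloor n/4\rfloor$, and write $x=(y,a,w)$ with $y\in R^{n-3m}$, $a\in R^m$ and $w\in R^{2m}$. Kashin (1977) shows that there is an absolute constant $\beta\in(0,1]$ such that, for every $m$, some $2m\times m$ matrix $Q$ with orthonormal columns satisfies

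$$\|Qa\|_1\ge\beta\sqrt{2m}\,\|a\|\quad\forall a\in R^m. \tag{3}$$

Let $\delta\le1/20$ be positive. It will later be chosen as a constant multiple of $\epsilon$. Put

$$k=\lfloor 1/\delta\rfloor,\qquad p=\lfloor 1/(192\delta^2)\rfloor,\qquad N=p(k+1),\qquad s=\frac{\delta}{2k\sqrt N}. \tag{4}$$

Thus $N$ has order $\delta^{-3}$ and $s$ has order $\delta^{7/2}$.

The integers $1,\dots,N$ are called nodes, and are divided into $p$ consecutive blocks of $k+1$ nodes. Node $r$ has a vector $u_r\in R^{n-3m}$. These vectors are mutually orthogonal, and each is either zero or a unit vector. The *level* of node $r$ is

$$\ell_r(x)=\begin{cases}u_r^Ty/\sqrt k&\text{if $r$ is first or last in its block,}\\ u_r^Ty&\text{otherwise.}\end{cases}$$

Each node $r$ which is not last in its block has its own index $e(r)\in\{1,\dots,m\}$, and we put $\rho_{e(r)}=\ell_r-\ell_{r+1}$. For all other indices $\rho_e=0$.

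Let $\xi_j$ and $\zeta_j$ be the values of $u_r^Ty/\delta$ at the first and last nodes of block $j$, and put $\zeta_0=2$. Fix two smooth, non-negative, non-decreasing functions $\psi$ and $\phi$. The first is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The second has $\phi'=1$ on $[-2,3]$ and $\phi'=0$ outside $(-3,4)$. The objective function is

$$\tilde f(x)=F(y)+\frac{1}{\sqrt{2m}}\sum_{i=1}^{2m}w_i,\qquad F(y)=\delta^2\sum_{j=1}^p\Big(\tfrac12[-1-\xi_j]_+^2-\psi(\zeta_{j-1})\phi(\xi_j)\Big). \tag{5}$$

The constraints $\tilde c(x)\le0$ are

$$\pm\rho_e(x)-a_e-s\le0,\qquad e=1,\dots,m, \tag{6}$$

$$-a_e\sqrt{1+\omega(x)}\le0,\qquad e=1,\dots,m, \tag{7}$$

$$\pm(Qa)_i-w_i\le0,\qquad i=1,\dots,2m, \tag{8}$$

$$\|x\|^2-1\le0. \tag{9}$$

There are $7m+1\le2n$ of them. They are needed only on the ball $\mathcal B=\{x:\|x\|\le3\}$.

The function $\omega$ is called the *correction*. Let $\|\omega\|_*$ be the largest of $\sup|\omega|$, $\sup\|\nabla\omega\|$ and the Lipschitz constant of $\nabla\omega$, all taken over $\mathcal B$. We require $\|\omega\|_*\le1/100$. The correction alters the size of the constraint violation, but not the feasible region.

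Finally, fix a smooth non-decreasing function $\chi$ with $\chi(t)=t$ for $t\le2$ and $\chi(t)=3$ for $t\ge4$. Let $\sigma(x)=\chi(\|x\|)x/\|x\|$, with $\sigma(0)=0$. The problem presented to the method is

$$f(x)=\tilde f(\sigma(x))/M,\qquad c(x)=10\,\tilde c(\sigma(x)), \tag{10}$$

where $M$ is an absolute constant given by Theorem 3.1.

The vectors $u_r$, the indices $e(r)$ and the correction are chosen while the method runs. The procedure is stated below, with a small parameter $\eta>0$. It is arranged so that the method makes exactly $N(\lfloor m/8\rfloor-1)$ evaluations, if necessary by adding idle ones.

**The construction**

1. Set every $u_r$ and $\omega$ to zero. Set $X_0=\{0\}$, $Z_0=\emptyset$ and $r=1$.
2. Answer the next $\lfloor m/8\rfloor-1$ evaluations using the current problem (10). Form $X_r$ by adding the images under $\sigma$ of these points to $X_{r-1}$. If $r=N$, also add the image of the method's output.
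3. If $r$ is last in its block, set $Z_r=\emptyset$. Otherwise apply Theorem 4.1 to $X_r$ to obtain an unused index $e(r)$ and a set $Z_r\subseteq X_r$.
4. Choose a unit vector $u_r$ orthogonal to $u_1,\dots,u_{r-1}$ such that the function $x\mapsto u_r^Ty$
   (a) vanishes on $Z_{r-1}\cup Z_r\cup(X_r\setminus X_{r-1})$; and
   (b) has Lipschitz constant at most $\eta$ on the finite set $X_r$.
5. Use Theorem 4.2 to alter $\omega$ so that the violation $\|[\tilde c]_+\|$ regains its previous values on $X_r$.
6. If $r<N$, increment $r$ and go to Step 2.

The function $F$ pushes up the first node of a block once the last node of the previous block has risen. The constraints (6) pass this movement along the block. They can be relaxed by raising $a$, which is what makes the problem regular, but (3) and (8) put a price on doing so. A method must therefore follow all $N$ nodes, and Step 2 makes it spend a fixed fraction of $n$ evaluations on each.

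Step 5 is needed because a method may make $a$ negative. Every constraint in (6) is then violated, and $h$ depends on $u_r^Ty$ however small this number is. The set $X_r$ may contain far more than $n$ points, so $u_r$ cannot be made orthogonal to all of them.

Section 3 examines the finished problem. Section 4 supplies the tools for Steps 3 and 5. The lower and upper bounds are established in Section 5, and Section 6 gives a summary.

## 3. Regularity and feasible descent directions

**Theorem 3.1.** *There are absolute constants $M\ge 1$ and $\kappa_0$ such that every problem (10) with $\|\omega\|_*\le1/100$ belongs to $\mathcal P(n,\kappa_0)$.*

**Proof:** The $p$ terms of $F$ depend on disjoint sets of orthogonal coordinates, and their gradients have an absolute Lipschitz constant. Also $p\delta^2\le1$. Hence $\tilde f$, $\nabla\tilde f$ and the Lipschitz constant of $\nabla \tilde f$ have absolute bounds on $\mathcal B$. The linear map $x\mapsto\rho(x)$ has norm at most $2$, and $\|Q\|=1$. So the Jacobian $\tilde J$ of $\tilde c$ and its Lipschitz constant have absolute bounds on $\mathcal B$. The first two derivatives of $\sigma$ have absolute bounds on $R^n$. Assumption 1.1 follows for suitable $M$ and $\kappa_0$.

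Now let $h(x)\le1$. Then $\|\sigma(x)\|<2$ by (9), so $\sigma$ is the identity near $x$. The signs of the constraints do not depend on $\omega$, and we first take $\omega=0$. Let $\lambda\ge0$ be supported on constraints which are non-negative at $x$. Denote its parts for (6)–(9) by $\alpha^\pm$, $\nu$, $\gamma^\pm$ and $\mu$, and put $g=\tilde J(x)^T\lambda$.

The constraints (6)–(8) are affine and hold at the origin. Each of them which is non-negative at $x$ therefore has $x^T\nabla\tilde c_i\ge0$. Hence $x^Tg\ge2\mu\|x\|^2$, and so $\|2\mu x\|\le\|g\|$. Since $\mu>0$ implies $\|x\|\ge1$, we have $\mu\le\|g\|/2$.

The vector $g-2\mu x$ has norm at most $2\|g\|$. Its $w$ and $a$ components give

$$\|\gamma^++\gamma^-\|\le2\|g\|,\qquad \|\alpha^++\alpha^-+\nu\|\le2\|g\|+\|\gamma^+-\gamma^-\|\le4\|g\|.$$

All parts of $\lambda$ are non-negative, so $\|\lambda\|\le5\|g\|$. Restoring $\omega$ changes $\tilde J(x)$ by less than $1/10$ in norm. Thus $\|\tilde J(x)^T\lambda\|\ge\|\lambda\|/10$, and the factor $10$ in (10) gives Assumption 1.2. □

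The next theorem shows that descent remains possible until the last node has risen.

**Theorem 3.2.** *Let all the $u_r$ be unit vectors, and let $x\in\Omega$ have $\zeta_p<2$. Then there is a non-zero $v\in T(x)$ with*

$$v^T\nabla\tilde f(x)\le-\frac{\beta\delta}{22}\|v\|.$$

**Proof:** The region $\Omega$ is the intersection of the unit ball with the polyhedron $\Pi$ defined by (6)–(8). Two facts are used. First, raising a level cannot increase $F$. Second, raising the levels in one block by amounts between $0$ and $\theta$ requires a step of squared length at most $3k\theta^2$.

We begin by finding a unit vector $d$ which is a feasible direction for $\Pi$ at $x$, and which satisfies

$$d^T\nabla\tilde f(x)\le-\beta\delta/4. \tag{11}$$

Let $j\ge1$ be the first index with $\zeta_j<2$, so that $\psi(\zeta_{j-1})=1$. There are two cases.

Suppose $\xi_j\le3$. Then $\phi'(\xi_j)+[-1-\xi_j]_+\ge1$. Consider the step which raises every level in block $j$ by $1/\sqrt k$. It leaves $\rho$ unchanged and has length at most $\sqrt3$. Its inner product with $\nabla\tilde f(x)$ is at most $-\delta$. Normalizing gives (11).

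Suppose instead $\xi_j>3$. The end levels of block $j$ differ by more than $\delta/\sqrt k$, so $\|\rho(x)\|>\delta/k$. At most $N$ components of $\rho$ are non-zero, and so (4) and (6) give

$$\|\rho(x)\|\le\|a\|+s\sqrt N=\|a\|+\delta/(2k).$$

Hence $0<\|\rho(x)\|\le2\|a\|$. Consider the step which raises every level to the largest level in its block, changes $a$ by $-a$, and changes each $w_i$ by $-|(Qa)_i|$. It ends at a point with $\rho=0$, $a=0$ and $w\ge0$, which lies in $\Pi$.

The levels within a block differ by at most $\sqrt k$ times the norm of that block's part of $\rho$. The squared length of the step is therefore at most

$$3k^2\|\rho(x)\|^2+2\|a\|^2\le16k^2\|a\|^2.$$

By (3) its inner product with $\nabla\tilde f(x)$ is at most $-\beta\|a\|$. Since $k\le1/\delta$, normalizing again gives (11).

If $\|x\|<1$ we take $v=d$. Otherwise let $x^\circ$ be the point with $a=0$, $w=0$, $y$ in the span of the $u_r$, and every level equal to $4\delta/\sqrt k$. Then $x^\circ\in\Pi$ and $\|x^\circ\|^2\le48p\delta^2\le1/4$.

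At $x^\circ$ the variables $\xi_1,\zeta_1,\dots,\xi_p,\zeta_p$ all equal $4$. The derivative of $F$ with respect to any one of them is non-positive, and is zero when that variable is at least $4$. Also $w\ge0$ at $x$. Hence $(x^\circ-x)^T\nabla\tilde f(x)\le0$.

Put $v=d+3(x^\circ-x)$. This is a feasible direction for $\Pi$, and $x^Tv\le-1/2$, so $v\in T(x)$. Finally $\|v\|\le11/2$ and $v^T\nabla\tilde f(x)\le-\beta\delta/4$. □

## 4. Sampling sets and corrections

A smooth correction cannot disguise the movement of a constraint boundary which has been closely examined. Such an examination requires pairs of points whose difference has a large component along the relevant $a_e$. The first theorem finds an index for which every such pair is close, relative to its own length, to a small set $Z$. No assumption is made on the spacing of the points.

**Theorem 4.1.** *Let $0<\eta\le1$ and $m\ge512N^2/\eta^2$. Let $X\subset R^n$ have at most $Nm$ points, and let $I\subseteq\{1,\dots,m\}$ have at least $m/2$ members. Then there are $e\in I$ and $Z\subseteq X$, with $|Z|\le m/8$, such that all $x,x'\in X$ satisfy*

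$$|a_e-a'_e|\le\eta\|x-x'\|\qquad\text{or}\qquad \operatorname{dist}(x,Z)\le2\|x-x'\|. \tag{12}$$

**Proof:** Put $K=16N$. If $|X|\le K$, take $Z=X$. Otherwise, for each $x\in X$ let $S(x)$ consist of $K$ points of $X$ nearest to $x$. Let $R(x)$ be their greatest distance from $x$.

Visit the points in order of increasing $R(x)$, and place $x$ in $Z$ if $S(x)$ is disjoint from $S(z)$ for every $z$ already placed. (This is the density net of Chan et al. (2006).) At most $|X|/K\le m/16$ points are placed. If $x$ is passed over, then $S(x)$ meets $S(z)$ for some $z\in Z$ with $R(z)\le R(x)$. Hence $\operatorname{dist}(x,Z)\le2R(x)$ for all $x\in X$. The second alternative in (12) therefore holds whenever $x'\notin S(x)$.

There are at most $NmK$ ordered pairs with $x'\in S(x)$. Each violates the first alternative for at most $\eta^{-2}$ indices. So for some $e\in I$ the number of violating pairs is at most

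$$\frac{NmK}{\eta^2m/2}=\frac{32N^2}{\eta^2}\le\frac m{16}.$$

Adding the first member of each of these pairs to $Z$ completes the proof. □

The following form of Whitney's extension theorem is a consequence of Wells (1973) and Le Gruyer (2009). Suppose that a number $V(x)$ and a vector $G(x)$ are given at each point of a subset of $R^n$, and that all pairs of points in the subset satisfy

$$\|G(x)-G(x')\|\le A\|x-x'\|,\qquad |V(x)-V(x')-G(x')^T(x-x')|\le A\|x-x'\|^2. \tag{13}$$

Then $V$ and $G$ are the values and gradients of a function on $R^n$ whose gradient has Lipschitz constant at most $5A$. It is essential that this constant does not depend on $n$.

The pair of constraints (6) with index $e$ contributes $H(\rho_e,a_e+s)$ to $\|[\tilde c]_+\|^2$, where

$$H(t,b)=[t-b]_+^2+[-t-b]_+^2.$$

The constraints (7) contribute $(1+\omega)\|[-a]_+\|^2$. The next theorem cancels a change in the former by a small change in the latter. In the rest of this section the constants implied by $O(\cdot)$ are absolute.

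**Theorem 4.2.** *Let $0\in X\subseteq X'\subset\mathcal B$ with $X'$ finite, let $e$ and $Z\subseteq X$ satisfy (12) on $X$, and let $12\eta\le s$. Let $\rho$ and $\ell$ be linear functions on $R^n$ which vanish on $Z$ and have gradients of norm at most $1$. Suppose that*

(i) *$\rho$ has Lipschitz constant at most $\eta$ on $X$; and*

(ii) *$\ell$ has Lipschitz constant at most $\eta$ on $X'$, and vanishes on $X'\setminus X$.*

*Put $\Lambda=H(\rho+\ell,a_e+s)-H(\rho,a_e+s)$. Then there is a function $\omega_0$ with $\|\omega_0\|_*=O(\eta s^{-4})$ such that*

$$\Lambda(x)+\omega_0(x)\|[-a]_+\|^2=0\quad\forall x\in X'. \tag{14}$$

**Proof:** Write $b=a_e+s$. Regard $\Lambda$ as a function of the three variables $\rho,\ell,b$, with partial derivatives $\Lambda_\rho,\Lambda_\ell,\Lambda_b$. These have absolute Lipschitz constants because $\nabla H$ does. Since $H$ is even in its first argument,

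$$\Lambda_\ell=O(|\rho|+|\ell|),\qquad |\Lambda_\rho|+|\Lambda_b|=O(|\ell|),\qquad \Lambda=\ell\Lambda_\ell+O(\ell^2). \tag{15}$$

We shall assign vectors $G$ so that (13) holds on $X'$ with $V=\Lambda$ and $A=O(\eta)$. For each pair of points put $D=\|x-x'\|$.

On $X$ take $G=\nabla\Lambda$. Let $x,x'\in X$. If the first alternative in (12) holds, then each of $\rho,\ell,b$ changes by at most $\eta D$ between the two points. The partial derivatives then change by $O(\eta D)$, and the Taylor remainder is $O(\eta^2D^2)$. If the second alternative holds, then $|\rho|$ and $|\ell|$ are at most $3\eta D$ at both points. By (15) the partial derivatives are $O(\eta D)$ and $\Lambda=O(\eta^2D^2)$ at both points. In either case (13) holds.

This argument also shows that $\Lambda_\ell$ has Lipschitz constant $O(\eta)$ on $X$. Extend it from $X$ to a real function $g$ on $X'$ with the same Lipschitz constant. On $X'\setminus X$, where $\Lambda=0$, take $G=g\nabla\ell$.

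If $x,x'\in X'\setminus X$, then $\|G(x)-G(x')\|=O(\eta D)$. The remainder in (13) is zero because $\ell(x)=\ell(x')=0$.

If $x\in X$ and $x'\in X'\setminus X$, then $|\ell(x)|\le\eta D$ by (ii). Hence (15) gives

$$G(x)-G(x')=(g(x)-g(x'))\nabla\ell+O(|\ell(x)|)=O(\eta D),$$

$$\Lambda(x)-\Lambda(x')-G(x')^T(x-x')=(g(x)-g(x'))\ell(x)+O(\ell(x)^2)=O(\eta D^2).$$

These two estimates also bound the remainder with $x$ and $x'$ interchanged.

The extension theorem now provides a function $\bar\Lambda$ which equals $\Lambda$ on $X'$, and whose gradient has Lipschitz constant $O(\eta)$. Its value and gradient vanish at the origin by (15). Thus $\|\bar\Lambda\|_*=O(\eta)$.

Fix a smooth function $\theta$ with $\theta(t)=0$ for $t\le1/8$ and $\theta(t)=1/t$ for $t\ge1/4$. The function $a\mapsto\theta(\|[-a]_+\|^2)$, its gradient, and the Lipschitz constant of its gradient all have absolute bounds. Therefore

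$$\omega_0(x)=-\bar\Lambda(x)\,s^{-2}\,\theta\big(\|[-a/s]_+\|^2\big)$$

satisfies $\|\omega_0\|_*=O(\eta s^{-4})$.

Equation (14) is immediate at points of $X'$ where $\Lambda=0$. Any other point of $X'$ lies in $X$, and comparison with the origin gives $|\rho|+|\ell|\le6\eta\le s/2$ there. If $a_e\ge-s/2$, both values of $H$ in $\Lambda$ would be zero. Hence $a_e<-s/2$. The argument of $\theta$ then exceeds $1/4$, and (14) follows. □

## 5. Complexity results

**Theorem 5.1.** *There are absolute positive constants $\kappa_0$, $\epsilon_0$, $C_0$ and $c_0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $n\ge C_0\epsilon^{-40}$. For every deterministic aggregated method which makes at most $c_0n\epsilon^{-3}$ evaluations, there is a problem in $\mathcal P(n,\kappa_0)$ on which its output is not an $\epsilon$-solution. This problem has at most $2n$ constraints, and its feasible region is the intersection of a polyhedron with a ball.*

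**Proof:** Take $M$ and $\kappa_0$ from Theorem 3.1. Put $\delta=23M\epsilon/\beta$ and $\eta=c_1s^4/N$, where $c_1\le1/12$ is a small absolute constant. Then $12\eta\le s\le\delta$. The quantity $N^2/\eta^2$ has order $\delta^{-40}$, so $C_0$ can be chosen to ensure $m\ge512N^2/\eta^2$. The number $N(\lfloor m/8\rfloor-1)$ has order $n\epsilon^{-3}$, and $c_0$ is chosen so that the method makes no more evaluations than this.

We first check that the construction can be carried out. Always $|X_r|\le Nm$, and at least $m-N\ge m/2$ indices are unused. Hence Theorem 4.1 applies in Step 3.

Step 4 imposes at most $N+3m/8\le m/2$ homogeneous linear equations on $u_r$. They leave a subspace of dimension at least $m/2$. For a uniformly random unit vector $u$ in this subspace and any fixed $y$, the standard bound on spherical caps gives

$$\Pr\big(|u^Ty|>\eta\|y\|\big)\le2\exp(-m\eta^2/4).$$

Condition 4(b) therefore fails with probability at most $2(Nm)^2\exp(-m\eta^2/4)$. Write $m=512N^2t/\eta^2$ with $t\ge1$. The logarithm of this bound is $O(\log(1/\delta))+2\log t-128N^2t$, which is negative when $\epsilon_0$ is small. So a suitable $u_r$ exists.

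Introducing $u_r$ changes at most two pairs of constraints in (6).

- If $r$ is not first in its block, then $\rho_{e(r-1)}$ changes from $\ell_{r-1}$ to $\ell_{r-1}-\ell_r$. Apply Theorem 4.2 with $e=e(r-1)$, $X=X_{r-1}$, $X'=X_r$, $Z=Z_{r-1}$, $\rho=\ell_{r-1}$ and $\ell=-\ell_r$. Its hypotheses hold by Step 4 for $r-1$ and for $r$.
- If $r$ is not last in its block, then $\rho_{e(r)}$ changes from $0$ to $\ell_r$. Apply Theorem 4.2 with $e=e(r)$, $X=X'=X_r$, $Z=Z_r$, $\rho=0$ and $\ell=\ell_r$.

Step 5 adds the resulting functions $\omega_0$ to $\omega$. By (14), this restores $\|[\tilde c]_+\|$ on $X_r$. At most $2N$ functions are added in all, so $\|\omega\|_*=O(N\eta s^{-4})=O(c_1)$ throughout. We fix $c_1$ so that $\|\omega\|_*\le1/100$. Every problem used in Step 2, and the final problem, then lies in $\mathcal P(n,\kappa_0)$.

Next we check that introducing $u_r$ leaves $\tilde f$ unchanged on $X_r$. This is clear on $X_r\setminus X_{r-1}$ and at the origin, where $u_r^Ty=0$. In particular it is clear for $r=1$. For $r>1$, points of $X_{r-1}$ have $|u_r^Ty|\le3\eta\le\delta$ and $|u_{r-1}^Ty|\le\delta$. If $r$ is first in block $j$, then $\psi(\zeta_{j-1})=0$ and $[-1-\xi_j]_+=0$ at these points, both before and after the change. If $r$ is last in block $j$, then $\psi(\zeta_j)=0$ both before and after. No other node appears in $F$.

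By induction, the final problem reproduces every answer given in Step 2. The method is deterministic, so on that problem it returns the output $\hat x$ recorded when $r=N$.

Suppose that $\hat x$ is within $\epsilon$ of some $z\in\Omega$. Then $\|\hat x\|\le2$, so $\sigma(\hat x)=\hat x$. Step 4(b), applied to $\hat x$ and the origin, gives $|u_N^T\hat y|\le2\eta<\delta$. As $\epsilon<\delta$, it follows that $\zeta_p<2$ at $z$. Theorem 3.2 provides a direction in $T(z)$ along which the slope of $f$ is at most $-\beta\delta/(22M)<-\epsilon$. Thus $z$ is not $\epsilon$-stationary. □

The upper bounds both rest on the following test. From here on the problem is any member of $\mathcal P(n,\kappa)$, and $L=1+3\kappa$. Constants implied by $O(\cdot)$ depend only on $\kappa$.

**Theorem 5.2.** *Let $0<\epsilon\le1$. Suppose that $x$ and $\lambda\ge0$ satisfy*

$$\|\lambda\|\le3,\qquad\|\nabla f(x)+J(x)^T\lambda\|\le\epsilon,\qquad h(x)\le\epsilon^2,\qquad\lambda^Tc(x)\ge-\epsilon^2. \tag{16}$$

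*Then $x$ is an $8L\epsilon$-solution.*

**Proof:** Assumption 1.2 gives $\|\nabla h\|\ge1$ wherever $0<h\le1$. A minimizer of $h(z)+\|z-x\|/2$ must therefore be feasible, and so $\operatorname{dist}(x,\Omega)\le2\epsilon^2$.

Let $z$ minimize $f(z)+L\|z-x\|^2$ over $\Omega$, and put $D=\|z-x\|$. Comparison with a feasible point nearest to $x$ gives

$$f(z)+LD^2\le f(x)+2\epsilon^2+4L\epsilon^4.$$

The gradient of $f+\lambda^Tc$ has Lipschitz constant $L$, and so

$$f(z)\ge f(z)+\lambda^Tc(z)\ge f(x)-\epsilon^2-\epsilon D-LD^2/2.$$

As $L\ge4$, these inequalities imply $D\le4\epsilon$. The first order condition at $z$ shows that $z$ is $2LD$-stationary. □

Consequently Theorem 5.1 also applies, with different constants, to methods which are required to satisfy the residual test (16).

The next method minimizes a smoothed exact penalty function by an accelerated proximal point scheme. The ideas are those of Drusvyatskiy and Paquette (2019) and Kong et al. (2019).

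**Theorem 5.3.** *For every $n$ and $0<\epsilon\le1$, a deterministic aggregated method finds an $\epsilon$-solution of each problem in $\mathcal P(n,\kappa)$ in $O(n\epsilon^{-3})$ evaluations.*

**Proof:** It suffices to find an $O(\epsilon)$-solution when $4L\epsilon\le1$. Define

$$P(x)=f(x)+\max_{\lambda\ge0,\ \|\lambda\|\le3}\big(\lambda^Tc(x)-\tfrac12\epsilon^2\|\lambda\|^2\big).$$

The maximizer $\lambda(x)$ is the non-negative multiple of $[c(x)]_+$ with norm $\min(h(x)/\epsilon^2,3)$. Hence $P$ can be computed from $f$ and $h$, and $P\ge f+[3h-9\epsilon^2/2]_+$. Its gradient $\nabla f+J^T\lambda(x)$ has norm at most $L$ and Lipschitz constant at most $L+\kappa^2/\epsilon^2$. Also $P+L\|\cdot\|^2/2$ is convex, being a maximum of convex functions.

Start at $x=0$. Given $x$, the function $P_x(z)=P(z)+L\|z-x\|^2$ is strongly convex with modulus $L$. Let $\bar x$ be its minimizer, and put $D=\|x-\bar x\|$. After $i$ steps from $x$, the accelerated gradient method (Nesterov, 2004) has an error in $P_x$ of $O(D^2\epsilon^{-2}i^{-2})$. A predetermined number $O(1/\epsilon)$ of steps makes this at most $LD^2/4$.

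Forward differences on $n+1$ points supply each gradient to any prescribed accuracy. The effect of gradient errors on these steps is bounded in terms of $\kappa$ and $\epsilon$ alone. The accuracy can therefore be fixed in advance so that the computed point $z$ satisfies

$$P(z)\le P_x(z)\le P_x(\bar x)+LD^2/4+\epsilon^2\le P(x)-LD^2/4+\epsilon^2.$$

If $P(z)\le P(x)-\epsilon^2$, replace $x$ with $z$ and repeat. Otherwise return $x$. Since $P(0)=f(0)$ and $P\ge f(0)-1$, there are at most $1+\epsilon^{-2}$ rounds. Each uses $O(n/\epsilon)$ evaluations.

In the last round $LD^2/4\le2\epsilon^2$. Thus $D\le2\epsilon$ and $\|\nabla P(\bar x)\|=2LD\le4L\epsilon\le1$. Also $P(\bar x)\le f(0)$, which implies $h(\bar x)\le1$. Assumption 1.2 now gives $\|\lambda(\bar x)\|\le2$, and so $h(\bar x)\le2\epsilon^2$. Hence (16) holds at $\bar x$ with $4L\epsilon$ in place of $\epsilon$. Both $\bar x$ and $x$ are therefore $O(\epsilon)$-solutions. □

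With individual constraint values, the $O(1/\epsilon)$ gradient estimates in each round can be replaced by a single estimate of the Jacobian. This gives a finite difference form of the methods in Cartis et al. (2011) and Drusvyatskiy and Paquette (2019).

**Theorem 5.4.** *For every $n$ and $0<\epsilon\le1$, a deterministic itemized method finds an $\epsilon$-solution of each problem in $\mathcal P(n,\kappa)$ in $O(n\epsilon^{-2})$ evaluations.*

**Proof:** Again let $4L\epsilon\le1$, and start at $x=0$. Use $n+1$ evaluations to form estimates $g$ and $A$ of $\nabla f(x)$ and $J(x)$ with errors at most $\epsilon$. Let $d$ minimize

$$g^Td+3\|[c(x)+Ad]_+\|+L\|d\|^2,$$

and put $z=x+d$ and $\hat c=c(x)+Ad$. Strong convexity of this model and Assumption 1.1 give

$$(f+3h)(z)\le(f+3h)(x)-\tfrac32L\|d\|^2+4\epsilon\|d\|.$$

If $\|d\|>\epsilon$, replace $x$ with $z$ and repeat. This reduces $f+3h$ by at least $2\epsilon^2$, so it happens $O(\epsilon^{-2})$ times. Otherwise return $z$. In that case $(f+3h)(z)\le f(0)+1$, and so $h(z)\le1$.

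Optimality of $d$ provides $\lambda\ge0$ with $\|\lambda\|\le3$, $\lambda^T\hat c=3\|[\hat c]_+\|$ and $g+A^T\lambda=-2Ld$. Hence

$$\|\nabla f(z)+J(z)^T\lambda\|\le4L\epsilon,\qquad\|c(z)-\hat c\|\le2\kappa\epsilon^2,\qquad\lambda^Tc(z)\ge-6\kappa\epsilon^2.$$

In particular $\|J(z)^T\lambda\|\le2$. Either $[\hat c]_+=0$ or $\lambda=3[\hat c]_+/\|[\hat c]_+\|$, so $\|J(z)^T[\hat c]_+\|\le\frac23\|[\hat c]_+\|$. Assumption 1.2 now yields

$$h(z)\le\|J(z)^T[c(z)]_+\|\le\tfrac23\big(h(z)+2\kappa\epsilon^2\big)+2\kappa^2\epsilon^2.$$

Thus $h(z)\le10\kappa^2\epsilon^2$, and (16) holds at $z$ with $4L\epsilon$ in place of $\epsilon$. So $z$ is an $O(\epsilon)$-solution, which suffices. □

**Corollary 5.1.** *Fix $\kappa\ge\kappa_0$, and let $\epsilon\le\epsilon_0$ and $n\ge C_0\epsilon^{-40}$. The least worst case number of evaluations with which a deterministic method finds an $\epsilon$-solution on $\mathcal P(n,\kappa)$ is $\Theta(n\epsilon^{-3})$ for aggregated methods, and $O(n\epsilon^{-2})$ for itemized methods.*

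## 6. Summary

The value of the individual constraint information used by the filter and frame method has been measured. Under a uniform Mangasarian–Fromovitz condition, and in sufficiently high dimension, withholding that information raises the deterministic worst case from $O(n\epsilon^{-2})$ to $\Theta(n\epsilon^{-3})$ evaluations. In particular, no deterministic rule for aligning, bending or rotating frames from values of $f$ and $h$ can recover the loss. A method which spends $O(n)$ evaluations on each frame needs at least of order $\epsilon^{-3}$ frames.

The lower bound has several restrictions. The correction depends on the points sampled, so the proof does not cover randomized methods. The exponent $40$ has not been optimized. The example has linearly dependent active constraints, and nothing is claimed for problems whose active normals are uniformly independent. Finally, the bound concerns Definition 1.1 and the test (16). It is not claimed for the looser test in which infeasibility and the complementarity error need only be at most $\epsilon$.
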